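# Birthday Clustering: Optimal Indicator Length for Clustered Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cluster-Reduce compresses a sketch to one representative per $\lambda$ counters. Each counter keeps a $\mu$-bit indicator that selects one of $2^\mu$ *consecutive* representatives. We ask how much accuracy is lost by making the candidates consecutive, and which arrangement of candidates is best.

Let $\varepsilon$ be the worst-case expected overestimation of a Count-Min sketch, relative to the sum of its counters. For every integer $\lambda\ge2$ and every $\varepsilon\le1/4$, we determine the shortest possible indicator for sufficiently wide sketches, up to an absolute constant number of bits. For fixed $\lambda$ and growing $\mu$, consecutive candidates force error $\Omega(2^{-\mu})$, while the optimal error is $\Theta\big((\mu/2^{\mu})^{\lambda/(\lambda-1)}\big)$. At $\lambda=2$, asymptotically half as many indicator bits therefore suffice. The optimum is attained by *birthday clustering*, a greedy algorithm with constant-time access to each counter. The lower bound covers every data-independent arrangement of candidates and every compression algorithm in this format.

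**KEYWORDS:** Sketch Compression, Hashing, Quantization, Lower Bounds

## 1 INTRODUCTION

### 1.1 Background and Motivation

A device that monitors a data stream can often store a larger sketch than it can afford to transmit. Zhao et al. [1] address this with the *clustered sketch*, which has two arrays. A short array holds representative values. A second array holds a few indicator bits per counter, which say which representative replaces that counter. The format is attractive because a counter is recovered by two lookups and is never underestimated.

A design in this format involves two decisions:

- **Layout:** which representatives each counter may point to. This is fixed before the data arrive.
- **Classification:** which of its candidates each counter does point to. This depends on the data.

Cluster-Reduce [1] optimizes the classification. For the layout it adopts *nearness*: the candidates of a counter form a window of consecutive representatives. This paper studies the layout. What does nearness cost, and what is the best replacement?

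### 1.2 Limitations of Prior Art

Hokusai [3] and Elastic [4] give each counter of a Count-Min (CM) sketch [2] a single candidate. Cluster-Reduce gives it $2^\mu$ candidates. Its analysis covers $\mu=1$, where it bounds the relative error by $2\sqrt{2\lambda+1}-3$. Longer indicators are evaluated only experimentally. We know of no earlier work that optimizes over layouts.

The window has a weakness that no classification can repair. Neighbouring counters have almost the same candidates. So any $2\lambda\cdot2^\mu$ consecutive counters share about $3\cdot2^\mu$ values, and the error cannot fall faster than $2^{-\mu}$ (Theorem 5.4).

### 1.3 The Proposed Algorithm

Birthday clustering lets each representative choose its counters. It works in rounds, and each round has its own hash function and its own table of slots for representatives. A slot inspects the unassigned counters hashed to it and keeps the $\lambda$ whose values are closest together. The others try again in the next round. The indicator of a counter records the round in which it was kept.

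The gain comes from the birthday paradox. Among $b$ random numbers in $[0,1]$, a typical number is about $1/b$ from its nearest neighbour, but the closest pair is only about $1/b^2$ apart. For fixed $\lambda$, the tightest $\lambda$ numbers span about $b^{-\lambda/(\lambda-1)}$. Rehashing lets nearly every counter take part in such a coincidence.

### 1.4 Contributions

For an integer $\lambda\ge2$ and $0<\varepsilon\le1/4$, put

$$L=\ln\frac1\varepsilon,\qquad \Phi=\frac{L}{\lambda^2}+\ln\Big(2+\frac{\lambda}{L}\Big).$$

Our main result is that, for sufficiently wide CM sketches, the shortest indicator that guarantees expected relative error $\varepsilon$ has length

$$\boxed{\ \mu^*=\Big(1-\frac1\lambda\Big)\log_2\frac1\varepsilon+\log_2\Phi\pm O(1)\ }$$

where the $O(1)$ term is independent of both $\lambda$ and $\varepsilon$.

- Birthday clustering attains this length on every nonnegative array (Theorem 5.2).
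- The layout of Cluster-Reduce needs $\log_2(1/\varepsilon)-O(1)$ bits, even with optimal classification (Theorem 5.4).
- No layout does better than the formula above (Theorem 5.6).
- For a fixed non-integer ratio $\lambda>2$, the optimal length is $(1-1/\lceil\lambda\rceil)\log_2(1/\varepsilon)\pm O_\lambda(1)$. The leading coefficient is thus a step function of the ratio (Theorem 5.7).

**Scope:** The results concern the format of [1], in which a decoded value is a copy of a stored representative. Outside this format, rounding and variable-length coding use $\log_2(1/\varepsilon)+O(1)$ bits per counter in total, and we do not claim to beat that. Our constants are not optimized, and we claim no gain at the small indicator lengths tested in [1].

## 2 BACKGROUND AND RELATED WORK

### 2.1 Clustered Sketches

As in [1], a CM sketch is an array $A$ of $w$ counters with $d$ hash functions, which we take to be fully random. Write $\|A\|=\sum_i|A_i|$, so that $\|A\|=dn$ after $n$ insertions.

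A **layout** with $K$ candidates and $m$ slots is a map $g:[w]\times[K]\to[m]$. It may be random, but it is independent of the sketch and known to both sender and receiver. A **clustered sketch** consists of indicators $I\in[K]^w$ and representatives $R\in\mathbb R^m$ with $R[g(i,I_i)]\ge A_i$ for all $i$. Its **error** is

$$\sum_i\big(R[g(i,I_i)]-A_i\big).$$

Let $\mathrm{opt}_g(A)$ be the least possible error. Cluster-Reduce uses $K=2^\mu$ and $g(i,c)=\lceil i/\lambda\rceil+c-1$.

A layout is **$\varepsilon$-accurate** if $\mathbb E\,\mathrm{opt}_g(A)\le\varepsilon\|A\|$ for every stream and every $d$. Let $K^*(\lambda,\varepsilon)$ be the least $K$ such that, for all large $w$, some $\varepsilon$-accurate layout has $K$ candidates and $m\le w/\lambda+o(w)$ slots. Then $\mu^*=\lceil\log_2K^*\rceil$. From here on, implied constants are absolute unless they carry a subscript.

### 2.2 Related Work for Compressing Sketches

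Other work resizes sketches according to traffic [5] or compresses them linearly [6]. Sublime [7] adapts the sketch to a growing stream and proves memory lower bounds for frequency estimation. These methods use different formats and do not address the choice of layout. Learned hash probing [8], from computer graphics, does use short indicators into a shared table. Its candidates are also consecutive, and its evaluation is empirical.

### 2.3 Related Techniques

Sending unplaced items through a sequence of hash tables goes back to Broder and Karlin [9]. Tiny pointers [10] shorten a pointer by hashing its owner, in a setting where each slot has one owner. Random Cycle Coding [11] exploits the arbitrariness of cluster labels to save bits, but it decodes sequentially. The threshold for multiple birthday collisions is classical; see [12].

One case of our lower bound is a standard volume argument. The other two adapt the Lagrangian dual of $k$-median, which Ahn et al. [13] applied to random instances.

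## 3 THE BIRTHDAY CLUSTERING ALGORITHM

We first describe the rounds and then set their parameters. With parameter $\varepsilon$, the algorithm has relative error $O(\varepsilon)$. We rescale $\varepsilon$ in the analysis.

### 3.1 Clustering in Rounds

**Data Structure:** Pad the array with zeros and cut it into blocks of $N$ counters, where $N$ is a power of two. Each block has its own slots, and all blocks use the same hash functions.

A block is processed in phases $j=0,\dots,T$. Phase $j$ starts with $u_j=N/2^j$ unassigned counters. It has $r_j$ rounds, each of which assigns exactly $v_j=u_j/(2r_j)$ counters. There are three kinds of slots:

- A round with cluster size $\ell$ has a table of $t=\lfloor v_j/\ell\rfloor$ slots.
- Each phase has one *ceiling slot*.
- A *final table* has $\lceil u_{T+1}/\varepsilon\rceil$ slots.

Each table has an independent, uniformly random hash function on the positions $[N]$. The candidates of a counter are the ceiling slots and its hashed slot in every table. Hence $K=1+\sum_j(r_j+1)$.

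**Compression:** Rank the block as $x_1\ge\dots\ge x_N$. The ceiling slot of phase $j$ stores $M_j=x_{u_j/4}$. During this phase, a counter is *active* if it is unassigned and its rank exceeds $u_j/4$. Active values thus lie in $[0,M_j]$. A round has three steps.

1. Hash the active counters into the round's table.
2. Each slot that receives at least $\ell$ counters keeps $\ell$ of them with the smallest diameter (maximum minus minimum), and stores their maximum.
3. Assign further active counters to the ceiling slot until the round has assigned exactly $v_j$ counters.

Every round starts with at least $u_j/2+v_j$ unassigned counters, of which at least $u_j/4+v_j$ are active. So step 3 is always possible. After phase $T$, the remaining counters are assigned to their slots in the final table, each of which stores the maximum it receives.

**Example:** Let $\ell=2$, and suppose a slot receives $3,18,41,42,77,96$. It keeps $41$ and $42$ and stores $42$, with error $1$. The other four counters remain available.

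**Direct Query:** To recover counter $i$, read $I_i$ and then $R[g(i,I_i)]$. The map $g$ is evaluated in constant time from a table of $NK$ entries, which depends on neither the data nor $w$. A frequency query returns the minimum of $d$ recovered counters, so its error remains one-sided.

### 3.2 Choosing the Cluster Sizes

Smaller clusters need fewer rounds but more slots. We therefore save slots with some oversized clusters in phase $0$, and spend them in the late phases, which handle few counters. Put

$$\kappa=\lceil3L\rceil\le4L,\qquad j_0=\lceil3\Phi\rceil+6,\qquad T=j_0+\kappa,\qquad \sigma=\frac{e^{-\Phi}}{11L}.$$

**Ordinary Rounds:** Phase $j$ uses cluster size $\ell_j$. If $j\le j_0$ or $\lambda=2$, then $\ell_j=\lambda$. Otherwise $j=j_0+k$ with $1\le k\le\kappa$, and

$$\ell_j=\lfloor1/\rho_k\rfloor,\qquad \rho_k=\frac1\lambda+\frac{k}{6\kappa}\le\frac12 .$$

The number of rounds $r_j$ is the least power of two that is at least $6\varepsilon^{-(1-1/\ell_j)}$.

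**Oversized Rounds:** Let $h=\min\{\lambda,\lceil\lambda^2/L\rceil\}$ and $\gamma=\varepsilon^{h/\lambda^2}$. The first $\lceil\gamma r_0\rceil$ rounds of phase $0$ use cluster size $\lambda+h$ instead of $\lambda$. Since $\gamma r_0\ge6\varepsilon^{2/\lambda-1}\ge1$, they form a fraction between $\gamma$ and $2\gamma$ of the phase.

**Block Length:** $N$ is the least power of two such that $N\ge4(T+1)/\sigma$ and $v_j\ge14\lambda/\varepsilon$ for all $j$. Since $r_j\le12/\varepsilon$ and $T=O(\log(\lambda/\varepsilon))$, we have $N=(\lambda/\varepsilon)^{O(1)}$.

**Complexity Analysis:** If the active counters are hashed in sorted order, every slot receives a sorted list, and its best cluster is consecutive in that list. A round of phase $j$ therefore takes $O(u_j)$ time. For $w\ge N$, the total including sorting is $O\big(w\log(\lambda/\varepsilon)+w\varepsilon^{-(1-1/\lambda)}\big)$.

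## 4 COMPRESSING OTHER SKETCHES

The proof of Theorem 5.2 does not use how the array was produced. It extends as follows to the other sketches considered in [1], with error measured in absolute value.

**The CU Sketch:** No change is needed.

**MinMaxSketch:** Here a representative must not exceed its counters. Store minima in the tables and $0$ in the ceiling slots. The analysis of a round is unchanged. A counter in the final table collides with probability at most $\varepsilon$, and then loses at most its own value.

**The Count Sketch:** Rank the counters by absolute value and store $0$ in the ceiling slots. Active values now lie in an interval of length $2M_j$. A collision of $x$ and $x'$ in the final table costs at most $|x|+|x'|$. The error bound changes by a constant factor, but unbiasedness is not preserved.

## 5 MATHEMATICAL ANALYSIS

We analyze birthday clustering, then nearness, and then arbitrary layouts. Except in §5.4, $\lambda\ge2$ is an integer. Throughout, $0<\varepsilon\le1/4$. The three lemmas are proved in the appendices.

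### 5.1 The Error of Birthday Clustering

**Lemma 5.1.** *Let $\ell\ge2$ and $t$ be integers, and let $3\le b\le t$. Given at least $\ell bt$ numbers in $[0,M]$, sample each independently with probability $1/t$. Let $W$ be the least diameter of $\ell$ sampled numbers, or $M$ if fewer than $\ell$ are sampled. Then $\mathbb EW=O\big(Mb^{-\ell/(\ell-1)}\big)$.*

**Theorem 5.2.** *There is a threshold $w_0=(\lambda/\varepsilon)^{O(1)}$ with the following property. On every nonnegative array $A$ of width $w\ge w_0$, birthday clustering achieves expected error at most $\varepsilon\|A\|$ with at most $w/\lambda$ slots and $K=O\big(\Phi\,\varepsilon^{-(1-1/\lambda)}\big)$ candidates.*

*Proof.* It suffices to obtain error $O(\varepsilon)\|A\|$, because dividing $\varepsilon$ by a constant changes the bound on $K$ by a constant factor. By linearity of expectation, we may bound the error one block $x$ at a time.

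*Error.* Consider a round of phase $j$ with cluster size $\ell\le2\lambda$, and condition on the earlier rounds. Put $b=r_j/2$. Then $3\le b\le6/\varepsilon\le t$, and at least $u_j/4=bv_j\ge\ell bt$ counters are active. So Lemma 5.1 applies to each slot with $M=M_j$.

A slot that keeps a cluster costs at most $\ell W$. A slot that does not causes $\ell$ ceiling assignments, which cost at most $\ell M_j=\ell W$. There are $v_j-\ell t<2\lambda\le\varepsilon v_j$ other ceiling assignments. The expected error of the round is therefore

$$O\Big(v_jM_j\big(b^{-\ell/(\ell-1)}+\varepsilon\big)\Big).$$

In an ordinary round, $b^{-\ell/(\ell-1)}\le\varepsilon$. In an oversized round,

$$b^{-\ell/(\ell-1)}\le\varepsilon^{\frac{(\lambda-1)(\lambda+h)}{\lambda(\lambda+h-1)}}=\varepsilon^{1-\frac{h}{\lambda(\lambda+h-1)}}\le\varepsilon/\gamma .$$

Oversized rounds form at most a $2\gamma$ fraction of phase $0$. Hence every phase has expected error $O(\varepsilon u_jM_j)$. Because $x$ is sorted,

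$$\sum_ju_jM_j\le8\sum_j\ \sum_{u_j/8<i\le u_j/4}x_i\le8\|x\|.$$

In the final table, the error of a counter is at most the sum of the other counters in its slot. Each pair collides with probability at most $\varepsilon/u_{T+1}$, so this table contributes at most $\varepsilon\|x\|$ in expectation.

*Slots.* We compare with a budget of $1/\lambda$ slots per counter. We have $h/\lambda^2\ge1/(\lambda+L)$ and $\gamma\ge e^{-1-L/\lambda^2}$. So the oversized rounds save at least

$$\frac{\gamma N}{2}\Big(\frac1\lambda-\frac1{\lambda+h}\Big)\ge\frac{\gamma hN}{4\lambda^2}\ge\frac{Ne^{-\Phi}}{4eL}\ge\sigma N .$$

For $j=j_0+k$ and $\lambda\ge3$,

$$\frac1{\ell_j}\le\rho_k+2\rho_k^2\le\frac1\lambda+\frac kL+\frac4{\lambda^2}.$$

For $\lambda=2$ the late phases stay within the budget. Phase $j$ assigns $N2^{-j-1}$ counters. Since $2^{-\kappa}\le\varepsilon^2$, the final table has at most $N2^{-j_0}\varepsilon\le N2^{-j_0}/L$ slots. Summing over $k$, the late phases and the final table together exceed the budget by at most

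$$2N2^{-j_0}\Big(\frac1L+\frac1{\lambda^2}\Big).\tag{1}$$

This is at most $2N2^{-j_0}e^{\Phi}/L\le\sigma N/2$. The ceiling slots number $T+1\le\sigma N/4$. A block thus uses at most $(1/\lambda-\sigma/4)N$ slots, and the surplus pays for the padding once $w\ge4N/\sigma$.

*Candidates.* Every $r_j$ is at most $12\varepsilon^{-(1-1/\lambda)}$. If $\lambda=2$, there are $T+1=O(\Phi)$ phases. If $\lambda\ge3$, then $1/\ell_{j_0+k}\ge\rho_k$ gives

$$r_{j_0+k}\le12\,\varepsilon^{-(1-1/\lambda)}e^{-k/24}.\tag{2}$$

So $K=O\big(j_0\,\varepsilon^{-(1-1/\lambda)}\big)$, and $j_0=O(\Phi)$. ∎

### 5.2 The Cost of Nearness

The next lemma lets us prove lower bounds for actual CM sketches by working with independent continuous variables.

**Lemma 5.3.** *Let $J\ge1$ and $\alpha=1+1/J$. Let $X_1,\dots,X_w$ be independent, with density $\alpha x^{-1-\alpha}$ on $[1,\infty)$. Every $\varepsilon$-accurate layout satisfies $\mathbb E\,\mathrm{opt}_g(X)\le\varepsilon Jw$.*

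Once $J$ is chosen, some realization of a random layout also satisfies this inequality. We may therefore treat $g$ as fixed.

**Theorem 5.4.** *If the layout of Cluster-Reduce is $\varepsilon$-accurate at some width $w\ge2\lambda K$, then $K=\Omega(1/\varepsilon)$.*

*Proof.* Take $J=1$, so the density is at most $2$, and put $\delta=1/(224K)$. A stretch of $B=2\lambda K$ consecutive counters can use at most $3K$ slots.

Suppose that at least $7B/8$ counters of the stretch have error at most $\delta$, with $z_s$ of them in slot $s$. Two such counters in one slot are within $\delta$ of each other. By Cauchy–Schwarz, the number of ordered pairs within distance $\delta$ is then at least

$$\sum_sz_s(z_s-1)\ge\frac{7B}8\Big(\frac{7\lambda}{12}-1\Big)\ge\frac{\lambda B}{14}.$$

The expected number of such pairs is at most $4\delta B^2=\lambda B/28$. So with probability at least $1/2$ the supposition fails, and the stretch has error at least $\delta B/8$. Disjoint stretches cover at least half the array, and Lemma 5.3 gives $\varepsilon\ge\delta/32$. ∎

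### 5.3 A Lower Bound for Every Layout

Let $X$ be as in Lemma 5.3. For a nonempty set $C$ of counters, write $X_C=\max_{i\in C}X_i$. Call $C$ **$\delta$-tight** if

$$\sum_{i\in C}\ln(X_C/X_i)\le\delta|C|.$$

Let $\Gamma_s$ be the set of counters that have slot $s$ as a candidate. Let $Y_s(k,\delta)$ be the maximum of $|C|X_C$ over all $\delta$-tight sets $C\subseteq\Gamma_s$ with $|C|\ge k$, or $0$ if there is no such set.

**Lemma 5.5.** *For every layout with $K$ candidates, every $J\ge1$, every integer $k\ge2$ and every $0<\delta\le1$,*

$$\mathbb E\sum_sY_s(k,\delta)\le121\,wK\,\delta^{1-1/k}.$$

**Theorem 5.6.** *$K^*(\lambda,\varepsilon)=\Theta\big(\Phi\,\varepsilon^{-(1-1/\lambda)}\big)$. The lower bound holds even if accuracy is required only for $d=1$.*

*Proof.* The upper bound is Theorem 5.2. For the lower bound, fix $K$ and let $w\to\infty$ with $m\le w/\lambda+o(w)$. Accuracy enters only through Lemma 5.3, whose proof uses $d=1$.

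*Case 1: $\lambda<16L$ and $L<4\lambda^2$.* Here $\Phi=O(1)$. Take $J=1$. With probability at least $1/2$, we have $\mathrm{opt}_g(X)\le2\varepsilon w$. In an optimal solution, each used representative is the maximum of its cluster.

There are $K^w$ indicator arrays, and at most $2^w$ choices for the positions of the cluster maxima. Fix both, and condition on the values at those positions. The errors of the other $p\ge w-m$ counters have joint density at most $2^p$. They must lie in a simplex of volume $(2\varepsilon w)^p/p!$, which has probability at most $e^w(4\varepsilon)^{w-m}$. Hence

$$(2eK)^w(4\varepsilon)^{w-m}\ge1/2,$$

and $K=\Omega\big(\varepsilon^{-(1-1/\lambda)}\big)$.

*Prices.* For the other two cases, let $e_i$ be the error of counter $i$ in an optimal solution, and give this counter a price $\pi_i\ge0$. Let $C_s$ be the set of counters assigned to slot $s$ with $e_i<\pi_i$, and put $P_s=\sum_{i\in C_s}(\pi_i-e_i)$. Then

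$$\mathrm{opt}_g(X)\ge\sum_i\pi_i-\sum_sP_s.\tag{3}$$

For $i\in C_s$ we have $X_{C_s}-X_i\le e_i$, and therefore

$$\ln(X_{C_s}/X_i)\le e_i/X_i\le e_i.\tag{4}$$

In both cases we put $\eta=4\varepsilon$ and $V=2^J$. Since $\mathbb E\min(X_i,V)=1+J/2$, we have $\mathbb E[\eta\min(X_i,V)]\ge2\varepsilon J$.

*Case 2: $\lambda\ge16L$.* Take $V=\lambda/(8L)\ge2$, so that $\Phi=O(J)$. Let $\pi_i=\eta\min(X_i,V)$ and $k=\lceil L\rceil\ge2$.

If $|C_s|<k$, then $P_s\le\eta VL=\varepsilon\lambda/2$. Otherwise $C_s$ is $\eta$-tight by (4), and $P_s\le\eta Y_s(k,\eta)$. We also have $\eta^{1-1/k}\le4e\varepsilon$. So (3) and Lemmas 5.3 and 5.5 give

$$\varepsilon Jw\ge2\varepsilon Jw-\varepsilon\lambda m/2-O(\varepsilon^2Kw).$$

Thus $J-1/2=O(\varepsilon K)$. Since $J\ge1$, we get $K=\Omega(\Phi/\varepsilon)$, which suffices.

*Case 3: $G:=L/\lambda^2\ge4$.* Take $J=G/4$, so that $\Phi=O(J)$ and $V^2\le e^{G/2}$. Put

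$$\theta=\lambda\eta V,\qquad \pi_i=\theta+\eta\min(X_i,V),\qquad \delta_q=2\eta Vq\quad(1\le q\le\lambda).$$

Both $\pi_i$ and $\delta_q$ are at most $2\theta\le8\lambda e^{1-4\lambda^2}\le1$. We bound the excess $P_s-\lambda\theta$ according to $p=|C_s|$.

- If $p<\lambda$, then $P_s\le(\lambda-1)(\theta+\theta/\lambda)\le\lambda\theta$, so there is no excess.
- If $p=\lambda$, the excess is at most $\lambda\eta X_{C_s}-\sum_{i\in C_s}e_i$. For $i\in C_s$ we have $e_i<1\le X_i$, so $X_i\ge X_{C_s}/2$. If the excess is positive, (4) then shows that $C_s$ is $2\eta$-tight. So the excess is at most $\eta Y_s(\lambda,2\eta)$.
- If $p>\lambda$, let $q=\min\{p-\lambda,\lambda\}$. Then $\lambda(p-\lambda)\le pq$, so the excess is at most
$$\eta V\big(\lambda(p-\lambda)+p\big)-\sum_{i\in C_s}e_i\le\delta_qp-\sum_{i\in C_s}e_i.$$
If this is positive, $C_s$ is $\delta_q$-tight by (4). So the excess is at most $\delta_qY_s(\lambda+q,\delta_q)$.

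Since $\frac1\lambda-\frac1{\lambda+q}\ge\frac{q}{2\lambda^2}$,

$$\delta_q^{\,2-1/(\lambda+q)}\le64V^2q^2e^{-qG/2}\,\varepsilon^{2-1/\lambda}\le64q^2e^{-2(q-1)}\,\varepsilon^{2-1/\lambda}.$$

The sum of these terms over $q$ is $O(\varepsilon^{2-1/\lambda})$, and so is $\eta(2\eta)^{1-1/\lambda}$. Now (3) and Lemmas 5.3 and 5.5 give

$$\varepsilon Jw\ge\theta(w-\lambda m)+2\varepsilon Jw-O\big(\varepsilon^{2-1/\lambda}Kw\big).$$

As $w-\lambda m\ge-o(w)$, we conclude that $K=\Omega\big(J\varepsilon^{-(1-1/\lambda)}\big)$. ∎

Taking logarithms gives the formula of §1.4. For fixed $\lambda$ we have $\Phi=\Theta_\lambda(L)$. Solving for $\varepsilon$ shows that the optimal error is $\Theta_\lambda\big((\mu/2^\mu)^{\lambda/(\lambda-1)}\big)$ as $\mu\to\infty$.

### 5.4 Fractional Compression Ratios

The volume argument suggests the exponent $1-1/\lambda$ for every real ratio. The true exponent is larger, because a constant fraction of the counters must lie in clusters of size at least $\lceil\lambda\rceil$.

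**Theorem 5.7.** *Fix a non-integer $\lambda>2$ and let $\ell=\lceil\lambda\rceil$. As $\varepsilon\to0$, $K^*(\lambda,\varepsilon)=\Theta_\lambda\big(\varepsilon^{-(1-1/\ell)}\big)$.*

*Proof.* For the upper bound, run the algorithm for ratio $\ell$ without oversized rounds. Set $\sigma=1/\lambda-1/\ell$ and $j_0=\lceil\log_2(4/\sigma)\rceil$. A block now has $\sigma N$ spare slots from the start, and (1), with $\ell$ in place of $\lambda$, is at most $\sigma N/2$. The error analysis is unchanged, and (2) gives $K=O_\lambda\big(\varepsilon^{-(1-1/\ell)}\big)$.

For the lower bound, take $J=1$ and $\beta=1-(\ell-1)/\lambda>0$. Give every counter the price $\theta=2\varepsilon/\beta$, which is at most $1$ for small $\varepsilon$. By (4), every nonempty $C_s$ is $\theta$-tight, so

$$P_s\le(\ell-1)\theta+\theta Y_s(\ell,\theta).$$

As $w\to\infty$, (3) and Lemmas 5.3 and 5.5 give $\varepsilon\ge\beta\theta-121K\theta^{2-1/\ell}$. Hence $K\ge\beta\theta^{-(1-1/\ell)}/242$. ∎

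## 6 CONCLUSION

At a fixed integer compression ratio, the layout of a clustered sketch determines the exponent with which its error decays. Consecutive candidates give an exponent of at most $1$ in the number of candidates. Birthday clustering gives $\lambda/(\lambda-1)$, and its indicators are within a constant number of bits of optimal. It remains open whether a tuned version helps at the indicator lengths used in practice.

## A PROOF OF LEMMA 5.1

Fix $y\in[1/t,1]$. Cut the sorted numbers into runs of length $\ell\lceil2yt\rceil\le3\ell yt$, discarding an incomplete last run. The number of runs is $q\ge\lfloor b/(3y)\rfloor\ge b/(6y)$. Their diameters sum to at most $M$. So at least $q/2$ runs have diameter at most $2M/q\le12yM/b$.

Each run contains at least $\ell$ sampled numbers with probability at least $y^\ell/2$:

- If $y\le1/2$, split the run into $\ell$ equal parts. Each part independently contains a sampled number with probability at least $1-e^{-2y}\ge y$.
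- If $y>1/2$, the run has at least $\ell t$ numbers. A binomial variable with integer mean has that mean as its median [14], so the probability is at least $1/2$.

The runs are sampled independently, so

$$\Pr[W>12yM/b]\le\exp\big(-by^{\ell-1}/24\big).$$

Let $y_0=b^{-1/(\ell-1)}$, which lies in $[1/t,1]$. For $y\ge y_0$ we have $by^{\ell-1}=(y/y_0)^{\ell-1}\ge y/y_0$. Integrating the tail bound and using $W\le M$,

$$\mathbb EW\le\frac{12M}{b}\Big(y_0+\int_{y_0}^1e^{-y/(24y_0)}\,dy\Big)+Me^{-b/24}\le300\,Mb^{-\ell/(\ell-1)}+Me^{-b/24}.$$

Finally, $e^{-b/24}=O(b^{-2})$ and $\ell/(\ell-1)\le2$. ∎

## B PROOF OF LEMMA 5.3

We use the following classical fact [15, Chapter II]. Suppose a distribution on $\{0,1,2,\dots\}$ has positive probabilities with $p_k^2\le p_{k-1}p_{k+1}$ for all $k\ge1$. Then it is infinitely divisible, and hence compound Poisson. That is, for some $\nu>0$ it is the law of a sum of $\mathrm{Poisson}(\nu)$ many i.i.d. positive integers.

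Fix $Q>0$ and let $A_i=\lfloor Q(X_i-1)\rfloor$. Then

$$p_k=\Pr[A_i=k]=\int_0^{1/Q}\alpha\,(1+y+k/Q)^{-1-\alpha}\,dy .$$

The integrand is log-convex in $k$, so Cauchy–Schwarz gives $p_k^2\le p_{k-1}p_{k+1}$. Thus $A_i$ is compound Poisson, with some rate $\nu$ and some summand law $F$.

Draw a stream with $\mathrm{Poisson}(\nu w)$ distinct items, whose frequencies are independent with law $F$. By Poisson splitting, its CM sketch with $d=1$ has exactly the law of $A$. We have $\mathbb EX_i=J+1$. Averaging the accuracy guarantee over the stream therefore gives

$$\mathbb E\,\mathrm{opt}_g(A)\le\varepsilon w\,\mathbb EA_1\le\varepsilon wQJ .$$

Given a clustered sketch for $A$, replace each representative $R$ by $1+(R+1)/Q$. The result is a clustered sketch for $X$, and it shows that $\mathrm{opt}_g(X)\le(\mathrm{opt}_g(A)+w)/Q$. Take expectations and let $Q\to\infty$. ∎

## C PROOF OF LEMMA 5.5

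Fix a slot $s$ with $D=|\Gamma_s|>0$. Each $\ln X_i$ has density at most $2e^{-u}$ at the point $u$.

Fix a set $C\subseteq\Gamma_s$ of size $p\ge k$, together with the position of its maximum. Write $u=\ln X_C$, and write the other logarithms as $u-z_i$ with $z_i\ge0$. The set is $\delta$-tight exactly when $\sum_iz_i\le\delta p$. On this region the joint density is at most $(2e)^pe^{-pu}$. The vector $z$ ranges over a simplex of volume

$$\frac{(\delta p)^{p-1}}{(p-1)!}\le e^p\delta^{p-1}.$$

Let $y>0$. Integrate over $u\ge\ln(y/p)$, and sum over the $p$ positions of the maximum and the $\binom Dp\le(eD/p)^p$ sets. The probability that some $\delta$-tight set of size $p$ has $pX_C\ge y$ is then at most

$$\Big(\frac{2e^3D\,\delta^{1-1/p}}{y}\Big)^p\le\Big(\frac ay\Big)^p,\qquad\text{where } a=2e^3D\,\delta^{1-1/k}.$$

Summing over $p\ge k\ge2$ gives $\Pr[Y_s(k,\delta)\ge y]\le2(a/y)^2$ for all $y\ge2a$. Hence

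$$\mathbb EY_s(k,\delta)\le2a+\int_{2a}^\infty2(a/y)^2\,dy=3a\le121\,D\,\delta^{1-1/k}.$$

The lemma follows because $\sum_s|\Gamma_s|\le wK$. ∎
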